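# The Optimal Convergence Order of Sub-sampled Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Refined sub-sampled Newton methods converge quadratically with a fixed Hessian sample. They do so by making a growing number of Hessian-vector products, each of which is a pass over the data. We determine how fast any method can converge when these passes are counted.

For a system of $p$ equations with Lipschitz Jacobian, the optimal order per pass is exactly the root $\tau_p>1$ of $\tau^{p+1}=\tau^p+1$. It is attained by a weighted secant method with one evaluation and $O(p^2)$ operations per step, without any general-position assumption. No randomized method does better, even with unlimited memory and any number $s<n/p$ of sampled components per pass. For strongly convex minimization the optimal order lies between $\tau_p$ and $\tau_{p-1}$. For $s\ge n/p$ it is exactly $\tau_{\lceil n/s\rceil-1}$ in both problems. The bounds are non-asymptotic.

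Consequently, with small samples, quadratic convergence costs $(1+o(1))\,p/\log_2p$ passes per iteration. This leading term is the same whether the Hessian is Hölder continuous, Lipschitz continuous or analytic.

## 1 Introduction

This paper is about the finite-sum problem
$$\min_{x\in\mathbb R^p}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
with $F$ smooth and strongly convex. Newton-type methods for (1) take steps
$$x_{t+1}=x_t-B_t^{-1}\nabla F(x_t),$$
where $B_t$ approximates the Hessian. When $n\gg p$, the dominant cost is reading the data. A gradient or a Hessian-vector product takes one pass, and a full Hessian costs about as much as $p$ passes.

Sub-sampled Newton methods build $B_t$ from a few components. With a fixed sample size they converge linearly. Ye, Luo and Zhang [23] asked whether quadratic convergence is possible without enlarging the sample. They obtained it by refining each step with exact Hessian-vector products. However, their bound on the number of refinements grows like $\log(1/\|\nabla F(x_t)\|)$. Measured in passes, that guarantee is still linear.

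Three questions therefore remain.

1. With a fixed sample size, what is the fastest possible convergence per pass?
2. How many passes per iteration does quadratic convergence need, and how large must the sample be to reduce this number?
3. How do the answers depend on Lipschitz continuity of the Hessian?

Without sampling, the first question is the multivariate version of a classical problem on the optimal order of iterations with memory [2, 4, 20].

Let $s$ components be sampled per pass. Put $m=\lceil n/s\rceil-1$, with $m=\infty$ if $s=0$. For a Hölder exponent $\nu\in(0,1]$, let $\tau_d>1$ solve
$$\tau^{d+1}=\tau^d+\nu.$$
Our contributions are the following.

1. We show that a *Weighted Secant Newton* method has order $\tau_p$ per gradient, and that *Cyclic Sub-sampled Newton* has order $\tau_m$ (Theorems 1 and 2). The error bounds hold at every iteration.
2. We prove lower bounds for all randomized methods (Theorem 3). For systems of equations the optimal order is exactly $\tau_{\min(p,m)}$. For (1) it lies between $\tau_{\min(p,m)}$ and $\tau_{\min(p-1,m)}$. These coincide when $m<p$. Otherwise the corresponding pass counts differ by a factor of at most $p/(p-1)$.
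3. We deduce that when $sp<n$, quadratic convergence needs $(1+o(1))\,p/\log_2p$ passes per iteration, and that this many suffice (Corollary 5).
4. We show that Hölder continuity is enough for this cost, and that analyticity does not reduce its leading term (Theorem 6).

### 1.1 Related Work

**Sub-sampling and quasi-Newton methods.** Growing samples give superlinear convergence [17]. Hessian averaging gives the rate $(C\sqrt{\log t/t})^t$ with a fixed sample [11]. Explicit quasi-Newton rates have the form $(Cp/t)^{t/2}$ for BFGS [16], and $\exp(-ct^2/p)$ for greedy and random updates [9, 15]. Our Algorithm 2 is a full-gradient version of the incremental Newton method [14]. Its analysis is elementary, and we include it to show that the lower bound is attained.

**Secant methods.** The number $\tau_p$ is classical. It is the order of the sequential secant method when successive steps are assumed to remain uniformly linearly independent [12, Section 11.3]. The stabilized variants in [6, 13] enforce independence with additional evaluations. Broyden's method is $2p$-step quadratic [5]. Shamanskii's method [18], which reuses a finite-difference Jacobian, already has order $\exp((1+o(1))\ln p/p)$ per evaluation [3].

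Estimating a Jacobian by sequential least squares is also an old idea [8, 19]. The determinant argument that we use is familiar from online learning [7]. The new element of Theorem 1 is a choice of weights for which this argument gives $\tau_p$ with no additional evaluations and no assumption on the steps.

**Lower bounds.** Optimal orders for scalar analytic equations are due to Brent, Winograd and Wolfe [4]. Brent [2, 3] studied the efficiency of methods for systems. Woźniakowski [22] studied maximal stationary iterations for operator equations. A $\log\log(1/\epsilon)$ lower bound is known for methods with full Hessians [1]. Recent work on lazy Hessians and curvature reuse [10, 24] concerns global complexity. We know of no earlier lower bound giving the sharp dependence of the local order on $p$ for unrestricted methods.

## 2 Notation and Preliminaries

### 2.1 Notation

Norms are Euclidean or spectral. We treat minimization together with systems of equations
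$$G(x)=\frac1n\sum_{i=1}^nG_i(x)=0.$$
Problem (1) is the case $G_i=\nabla f_i$. Our normalized assumptions on a $C^1$ map are
$$\|G'(x)-I\|\le\frac1{20},\qquad \|G'(x)-G'(y)\|\le\frac{\nu}{20}\|x-y\|^\nu.\tag{2}$$

Let $\mathcal C$ be the class of systems in which every $G_i$ satisfies (2) on $\mathbb R^p$ and $\|G(0)\|\le1$. Let $\mathcal C^\nabla$ be the subclass with $G_i=\nabla f_i$. Each system in $\mathcal C$ has a unique root $x^*$, and
$$\|x-x^*\|\le\tfrac{20}{19}\|G(x)\|.\tag{3}$$
Section 3.3 explains how a general strongly convex objective is brought to the form (2) near its minimizer.

### 2.2 Computation cost

A method makes passes $t=0,1,2,\dots$. In pass $t$ it chooses a point $x_t$ and one of two operations.

- A **gradient pass** returns $G_i(x_t)$ for all $i$. In the minimization case it also returns $f_i(x_t)$.
- A **product pass** returns $G_i'(x_t)v_t$ for all $i$, for a chosen vector $v_t$.

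In either case the method also chooses up to $s$ indices. For these it receives $G_i(x_t)$, the full matrix $G_i'(x_t)$, and $f_i(x_t)$ if applicable.

All choices may be arbitrary measurable functions of earlier answers and of a random seed. Memory and arithmetic are unrestricted. The method's estimate after $t$ passes is $\hat x_t$.

A method has *order* $\tau$ on a class if, on every instance, almost surely
$$\liminf_{t\to\infty}\big(\ln(1/\|\hat x_t-x^*\|)\big)^{1/t}\ge\tau.$$
This is the R-order per pass. The *optimal order* is the supremum over all methods.

### 2.3 The rate sequence

For an integer $d\ge0$, define $a_t=a_t(d)$ by
$$a_t=0\quad(t\le0),\qquad a_{t+1}=a_t+\nu a_{t-d}+1\quad(t\ge0).\tag{4}$$
Summing (4), or expanding its generating function, gives
$$a_t=t+\nu\sum_{i<t-d}a_i=\sum_{j\ge0}\nu^j\binom{t-jd}{j+1}\qquad(t\ge0),\tag{5}$$
where $\binom uk=0$ for $u<k$. The sequence $1+\nu a_t$ satisfies the homogeneous version of (4). Induction then gives
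$$\tau_d^{\,t}\le1+\nu a_t\le\tau_d^{\,t+d}.\tag{6}$$

The identity $\tau_d^d(\tau_d-1)=\nu$ shows that $\tau_d$ decreases with $d$ and that $d\ln\tau_d$ increases. For fixed $\nu$ it also gives
$$\ln\tau_d=(1+o(1))\frac{\ln d}{d}\qquad(d\to\infty).\tag{7}$$

## 3 Optimal Newton-type Methods

### 3.1 Algorithms Description

The first method fits a matrix to all past secant equations. Each equation is weighted according to its accuracy, which is estimated from the residual.

**Algorithm 1: Weighted Secant Newton.**

1. Set $x_0=0$, $B_0=P_0=I$ and $g_0=G(x_0)$.
2. For $t=0,1,\dots$, stop if $g_t=0$. Otherwise compute
$$s_t=-B_t^{-1}g_t,\qquad x_{t+1}=x_t+s_t,\qquad g_{t+1}=G(x_{t+1}),$$
$$\eta_t=(2^t\|g_t\|)^\nu,\qquad u_t=\frac{P_ts_t}{s_t^TP_ts_t+\eta_t^2\|s_t\|^2},$$
$$B_{t+1}=B_t+g_{t+1}u_t^T,\qquad P_{t+1}=P_t-P_ts_tu_t^T.$$

Both updates have rank one. By maintaining $B_t^{-1}$, each step takes $O(p^2)$ operations besides the gradient pass.

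**Theorem 1.** *Suppose that $G$ satisfies (2) on the ball of radius $2$ about a root $x^*$. Suppose also that this ball contains $0$ and that $\|G(0)\|\le1$. Then Algorithm 1 satisfies*
$$\|x_t-x^*\|\le2^{\,1-a_t(p)}\qquad\text{for all }t\ge0.$$

The second method is for large samples.

**Algorithm 2: Cyclic Sub-sampled Newton.**

1. Set $x_0=0$ and $J_i=I$ for all $i$.
2. For $t=0,1,\dots$, make a gradient pass at $x_t$. Set $J_i=G_i'(x_t)$ for the next $s$ indices in cyclic order. Then put
$$B_t=\frac1n\sum_iJ_i,\qquad x_{t+1}=x_t-B_t^{-1}G(x_t).$$

**Theorem 2.** *For $s\ge1$, on the class $\mathcal C$, Algorithm 2 satisfies $\|x_t-x^*\|\le2^{\,1-a_t(m)}$ for all $t\ge0$.*

In both algorithms $x_t$ is available after $t$ passes. By (6), their orders are at least $\tau_p$ and $\tau_m$. The proofs are in Appendix B.

### 3.2 Algorithm Analysis

Classical secant analysis needs $B_t$ to be accurate in every direction, and so it needs independent steps. But a step that lies nearly in the span of recent steps is one along which $B_t$ is already accurate.

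The determinant of $M_t=P_t^{-1}$ makes this trade-off precise. We prove that the forcing terms satisfy
$$\frac{\|g_{t+1}\|}{\|g_t\|}\le\frac{\eta_t}8\sqrt{\frac{\det M_{t+1}}{\det M_t}}.$$
When these inequalities are multiplied, the determinants telescope. In dimension $p$, the final determinant can cancel at most $p$ of the small factors $\eta_t$. The remaining factors give (5).

### 3.3 Application Range

Suppose that $\nabla^2F(x^*)\succeq\sigma I$ and that $\nabla^2F$ is $\nu$-Hölder with constant $L$. Let $H\succ0$ satisfy
$$\|H^{-1/2}\nabla^2F(x^*)H^{-1/2}-I\|\le1/40.$$
One constant-accuracy sub-sampled Hessian near $x^*$, as in [23], provides such a matrix with high probability. Put
$$\varrho=\sqrt{\frac\sigma2}\Big(\frac{\nu\sigma}{160L}\Big)^{1/\nu},\qquad G(y)=\varrho^{-1}H^{-1/2}\nabla F(x_0+\varrho H^{-1/2}y).$$
Since $H\succeq\sigma I/2$, the Hölder constant of $G'$ is at most $\nu/80$. Theorem 1 therefore applies whenever $\|x_0-x^*\|_H\le\varrho/2$. The radius $\varrho$ does not depend on $p$, and no further samples are needed.

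### 3.4 Comparison with Previous Work

Table 1 lists the guaranteed growth of $\ln(1/\text{error})$ after $t$ passes, for large $t$ and $\nu=1$. Problem-dependent constants are omitted.

| Method | Growth of $\ln(1/\text{error})$ |
|---|---|
| Fixed sample, with or without iterative refinement [17, 23] | $t$ |
| Hessian averaging [11], BFGS [16] | $t\ln t$ |
| Greedy or random quasi-Newton [9, 15] | $t^2/p$ |
| Broyden [5] | $2^{t/(2p)}$ |
| Newton–CG with $p$ products per step | $2^{t/(p+1)}$ |
| Shamanskii, $k$ steps per Hessian [3, 18] | $(k+1)^{t/(p+k)}$ |
| Algorithm 1 | $\tau_p^{\,t}$ |

*Table 1: Local guarantees measured in passes.*

## 4 Beyond Particular Methods

### 4.1 A Lower Bound for All Methods

**Theorem 3.** *Consider either the class $\mathcal C$ with $d=\min(p,m)$, or the class $\mathcal C^\nabla$ with $d=\min(p-1,m)$. For every randomized method there is an instance in the class on which, with probability at least $1/2$,*
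$$\|\hat x_t-x^*\|\ge(2np/\nu)^{-C(1+a_t(d))/\nu}\qquad\text{simultaneously for all }t\ge0.$$
*Here $C$ is an absolute constant.*

The proof is in Appendix C. Its idea is as follows. Affine functions form a space of dimension $p+1$, so some nonzero affine $\ell$ is invisible to the last $p$ passes. Some component has not been sampled in the last $d$ passes. We perturb that component by a multiple of $\ell$, inside a cell around $x^*$ that excludes all older queries. None of the answers change, but the root moves. Writing $e_t$ for the error, this forces $e_{t+1}\gtrsim e_te_{t-d}^\nu$.

For minimization the perturbation must be a gradient. We use a product of two affine functions, which costs one dimension.

Theorems 1–3 and (6) give the main conclusion.

**Corollary 4.** *The optimal order on $\mathcal C$ is $\tau_{\min(p,m)}$. The optimal order on $\mathcal C^\nabla$ lies in $[\tau_{\min(p,m)},\,\tau_{\min(p-1,m)}]$. In particular, it equals $\tau_m$ when $m<p$.*

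The same bounds determine the number of passes needed to reach error $\epsilon$ on $\mathcal C$ with probability $2/3$. With the other parameters fixed, it is
$$\frac{\ln\ln(1/\epsilon)}{\ln\tau_{\min(p,m)}}+O(1)\qquad(\epsilon\to0).$$

### 4.2 The Cost of Quadratic Convergence

Say that a method is *R-quadratic with $q$ passes per iteration* if, on every instance, almost surely $\|\hat x_{qk}-x^*\|\le c_1\exp(-c_22^k)$ for all $k$. The positive constants $c_1,c_2$ may depend on the instance and the seed.

**Corollary 5.** *On $\mathcal C^\nabla$, R-quadratic convergence with $q$ passes per iteration is possible if $\tau_{\min(p,m)}^{\,q}\ge2$. It is impossible if $\tau_{\min(p-1,m)}^{\,q}<2$. For fixed $\nu$ and $sp<n$, the least possible $q$ is*
$$(1+o(1))\frac{p}{\log_2p}\qquad(p\to\infty).$$

This follows from Theorems 1–3, (6) and (7), since $sp<n$ is equivalent to $m\ge p$.

In particular, if $p\ge2$ and $s<n$, no method converges quadratically with one pass per iteration. For $\nu=1$ and $sp<n$, the least $q$ is exactly $21$ when $p=100$ and exactly $49$ when $p=300$.

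### 4.3 Analytic Objectives

The instances in Theorem 3 have limited smoothness. The leading term in Corollary 5 does not depend on this.

**Theorem 6.** *Let $\nu=1$ and $d=\min(p-2,m)\ge1$. Let $\bar\tau_d>1$ solve $(\tau-1)(\tau^d-1)=3$. Consider a randomized method that makes each product pass at the point of its latest gradient pass. For every $\tau>\bar\tau_d$ there are a constant $\Lambda$ and an instance in $\mathcal C^\nabla$ with entire components on which, with probability at least $1/2$,*
$$\|\hat x_t-x^*\|\ge\exp(-\Lambda\tau^t)\qquad\text{for all }t\ge0.$$

The condition on products holds for Newton–CG, for the refined methods of [23], and for all gradient-only methods. Since $\ln\bar\tau_d=(1+o(1))\ln d/d$, such methods need $(1+o(1))\,p/\log_2p$ passes per quadratic step when $sp<n$, even on entire functions.

### 4.4 Discussion

Some gaps remain. For minimization with $m\ge p$, we do not locate the optimal order within $[\tau_p,\tau_{p-1}]$. For analytic objectives we determine only the leading term as $p\to\infty$. For fixed $\nu$, the non-asymptotic bounds on $\ln(1/\text{error})$ for $\mathcal C$ differ by a factor $O(\log(2np))$, which does not affect the order.

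The results assume exact arithmetic and the access described in Section 2.2. They do not cover methods that exploit an explicit formula for the components.

## 5 Conclusion

A bounded number of passes per iteration is enough for quadratic convergence. With fewer than $n/p$ samples per pass, that number is asymptotically $p/\log_2p$, and it is achieved with gradients alone. For systems of equations with Lipschitz Jacobian and such samples, the classical secant order $\tau_p$ can be attained without general-position assumptions, and no method exceeds it.

## Appendix A: Some Important Lemmas

The first lemma is a standard fact about adaptive Gaussian information; see [21].

**Lemma 7.** *Let $\xi$ be a countable family of independent standard Gaussians. Finitely many affine functionals of $\xi$ are observed, each chosen from the earlier observations. Let $\psi$ be a finitely supported unit vector, determined by the observations, such that adding a multiple of $\psi$ to $\xi$ changes none of these functionals. Put $\theta=\langle\xi,\psi\rangle$. Conditionally on the observations and on $\xi-\theta\psi$, the variable $\theta$ is standard Gaussian.*

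*Proof.* Fix a finite set of coordinates and condition on all the others. By induction on the observations, the conditional law is a standard Gaussian restricted to an affine subspace. When $\psi$ is supported in the chosen set, this subspace is invariant under translation by $\psi$. Orthogonal decomposition gives the claim on that event. Countably many finite sets cover all cases. ∎

**Lemma 8.** *Let $G^1,G^2$ have roots $z_1,z_2$, and suppose that $\|(G^2)'-I\|\le1/20$ everywhere. Let $h$ be affine with $\|\nabla h\|=1$. If*
$$G^2(z_1)=\vartheta(\nabla h+u),\qquad\|u\|\le1/4,$$
*then $|h(z_1)-h(z_2)|\ge|\vartheta|/2$.*

*Proof.* Write $G^2(z_1)=\bar J(z_1-z_2)$, where $\bar J$ is the mean Jacobian on the segment. Then $\|\bar J^{-1}-I\|\le1/19$. Hence
$$\nabla h^T\bar J^{-1}(\nabla h+u)\ge1-\tfrac14-\tfrac5{76}>\tfrac12.\qquad∎$$

The last lemma is the shifted-grid argument of computational geometry. Put $M=p(p+1)+1$. Consider the $M$ cubic grids with vertex sets
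$$\rho\big(\mathbb Z^p+\tfrac lM\mathbf 1\big),\qquad l=0,\dots,M-1.$$
A point is *deep* in a cell if it lies in the cell at distance at least $\rho/(2M)$ from the boundary.

**Lemma 9.** *For any set of at most $p+1$ points, there is a grid in which each point is deep in its cell.*

*Proof.* Each coordinate of each point rules out at most one value of $l$. ∎

## Appendix B: Proofs of the Theorems of Section 3

### Proof of Theorem 1

Write $J=G'(x^*)$, $e_t=\|x_t-x^*\|$ and $a_t=a_t(p)$. Inequality (3) holds in the given ball. Define
$$z_t=\frac{s_t}{\eta_t\|s_t\|},\qquad \zeta_t=\frac{g_{t+1}-g_t-Js_t}{\eta_t\|s_t\|},\qquad M_t=I+\sum_{i<t}z_iz_i^T.$$

**The estimation error.** The Sherman–Morrison formula gives $P_t=M_t^{-1}$. Since $g_t=-B_ts_t$, the update of $B_t$ can be written as
$$B_{t+1}=B_t+\big((J-B_t)z_t+\zeta_t\big)z_t^TM_{t+1}^{-1}.$$
By induction,
$$(B_t-J)M_t=I-J+\sum_{i<t}\zeta_iz_i^T=XZ^T,$$
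where $X=[I-J,\zeta_0,\dots,\zeta_{t-1}]$ and $Z=[I,z_0,\dots,z_{t-1}]$. As $ZZ^T=M_t$, every vector $v$ satisfies
$$\|(B_t-J)v\|\le\beta_t\sqrt{v^TP_tv},\qquad \beta_t^2=\|I-J\|^2+\sum_{i<t}\|\zeta_i\|^2.\tag{8}$$

We show by induction that $\beta_t\le0.08$ and that $x_t$ stays in the ball. Assume this at time $t$. Since $P_t\preceq I$, (8) gives $\|B_t-I\|\le0.13$. Let $\bar J_t$ be the mean Jacobian between $x^*$ and $x_t$. Then
$$x_{t+1}-x^*=B_t^{-1}(B_t-\bar J_t)(x_t-x^*),\tag{9}$$
so $e_{t+1}\le(0.18/0.87)e_t$.

The segment from $x_t$ to $x_{t+1}$ therefore lies within distance $e_t$ of $x^*$. By (2) and (3),
$$\|\zeta_t\|\le\frac{\nu e_t^\nu}{20\eta_t}\le\frac\nu{19}2^{-\nu t}.$$
Using $1-4^{-\nu}\ge3\nu/4$, we obtain
$$\beta_{t+1}^2\le\frac1{400}+\frac4{3\cdot361}<0.08^2.$$
This completes the induction.

**The product of the forcing terms.** We have $g_{t+1}=(J-B_t)s_t+\eta_t\|s_t\|\zeta_t$ and $\|s_t\|\le\|g_t\|/0.87$. By (8) and the Cauchy–Schwarz inequality,
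$$\|g_{t+1}\|\le\beta_{t+1}\eta_t\|s_t\|\sqrt{1+z_t^TP_tz_t}\le\frac{\eta_t\|g_t\|}8\sqrt{\frac{\det M_{t+1}}{\det M_t}}.$$
Multiplying these inequalities gives
$$\|g_t\|^2\le64^{-t}\det M_t\prod_{i<t}\eta_i^2.$$

Now $\det M_t$ is the sum of the Gram determinants of all subfamilies of $z_0,\dots,z_{t-1}$. Subfamilies with more than $p$ members contribute zero. Since $\|z_i\|=1/\eta_i$, Hadamard's inequality yields
$$\|g_t\|^2\le64^{-t}\sum_{\substack{T\subseteq\{0,\dots,t-1\}\\|T|\ge t-p}}\ \prod_{i\in T}\eta_i^2.\tag{10}$$

We claim that $\|g_t\|\le2^{-t-a_t}$. This holds at $t=0$. If it holds for all $i<t$, then $\eta_i\le2^{-\nu a_i}$. The $a_i$ are nonnegative and nondecreasing, so every product in (10) is at most $2^{-2\nu\sum_{i<t-p}a_i}$. There are at most $2^t$ products. Hence, by (5),
$$\|g_t\|\le4^{-t}\,2^{-\nu\sum_{i<t-p}a_i}=2^{-t-a_t}.$$
The theorem follows from (3). ∎

### Proof of Theorem 2

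Identity (9) holds again. Here $\|B_t^{-1}\|\le20/19$ and $\|B_t-\bar J_t\|\le1/10$, so $e_{t+1}\le e_t/2$. Since $e_0\le2$, this proves the bound for $t\le m+1$, where $a_t(m)=t$.

For $t\ge m$, every stored Jacobian comes from one of the passes $t-m,\dots,t$. Thus
$$e_{t+1}\le\tfrac1{19}(2e_{t-m})^\nu e_t.$$
By induction, the right side is at most $\frac4{19}2^{1-a_t-\nu a_{t-m}}\le2^{1-a_{t+1}}$. ∎

## Appendix C: Proofs of the Theorems of Section 4

In each proof we construct a random instance, independent of the method's seed. We show that with probability at least $1/2$ the instance is in the class and the stated bound holds. Fubini's theorem then gives a fixed instance.

The method is extended arbitrarily to answers that are inconsistent with the class. Let $\mathcal F_t$ be generated by the seed and the answers in passes $j<t$. Then $x_t$, $v_t$, the type of pass $t$ and $\hat x_t$ are $\mathcal F_t$-measurable.

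### Proof of Theorem 3

**Step 1: the scales.** Write $a_t=a_t(d)$. Put $b_t=2a_t+(a_t-t)/\nu$ for $t\ge0$, and $b_t=0$ for $t<0$. Equations (4) and (5) give, for $t\ge0$,
$$b_{t+1}=b_t+\nu b_{t-d}+2+(t-d)_+,\qquad b_t\le\min\{3a_t/\nu,\ 3\cdot2^t\}.$$
Let $\Lambda=C_0\ln(2np/\nu)$, where $C_0$ is a large absolute constant. Define
$$r_t=e^{-\Lambda(1+b_t)},\qquad\rho_t=\frac{r_{t-d}}{2p}.$$
Then
$$r_{t+1}\le\min\{r_t/4,\ \rho_t\},\qquad\frac{r_{t+1}}{r_tr_{t-d}^\nu}\le e^{-\Lambda(1+(t-d)_+)}.\tag{11}$$

**Step 2: the random instance.** Start from $f_i(x)=\frac12\|x\|^2-w^Tx$, so that $G_i(x)=x-w$. Here $w\sim N(0,I/(400p))$.

For each $t\ge0$, let $\mathcal Q_t$ be the set of cells, in the $M$ grids of side $\rho_t$, that meet $\{\|x\|\le2\}$. For a cell $Q$ with center $c_Q$, use the coordinates $y=(x-c_Q)/\rho_t$.

Fix a product $\chi$ of smooth one-dimensional cutoffs, compactly supported in $(-\frac12,\frac12)^p$. Choose it to equal $1$ when $\|y\|_\infty\le\frac12-\frac1{4M}$, with derivatives up to order three bounded polynomially in $p$.

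For every $t$, every $Q\in\mathcal Q_t$ and every $i$, draw a polynomial $\pi$ with independent standard Gaussian coefficients. We call its coefficient vector the *block* $(t,Q,i)$.

- For $\mathcal C$, the polynomial is vector-valued of degree at most one. Add $\kappa_t\rho_t^{1+\nu}\chi(y)\pi(y)$ to $G_i$.
- For $\mathcal C^\nabla$, it is scalar of degree at most two. Add $\kappa_t\rho_t^{2+\nu}\chi(y)\pi(y)$ to $f_i$.

We now choose $\kappa_t$. Level $t$ has $N_t\le nM(4/\rho_t+2)^p$ blocks, each of dimension at most $(p+1)^2$. Put
$$\Theta_t=p+1+\sqrt{2\ln\big(100N_t(t+2)^2\big)}=O\big(p\Lambda2^{(t-d)_+}\big).$$
Let $\Omega$ be the event that $\|w\|\le1/2$ and that, for every $t$, all blocks at level $t$ have norm at most $\Theta_t$. Gaussian concentration gives $\mathbb P(\Omega)\ge0.98$. Define $\Omega'\supseteq\Omega$ in the same way, with $2\Theta_t$ in place of $\Theta_t$.

In both cases a block adds a field $\kappa_t\rho_t^{1+\nu}\Psi(y)$ to $G_i$. For a unit block, $\Psi$ and its first two derivatives are bounded by $(2p)^{C_1}$, with $C_1$ absolute. Set
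$$A_t=\frac{\nu}{200M(t+2)^2},\qquad\kappa_t=\frac{A_t}{2\Theta_t(2p)^{C_1}}.$$

The terms from one grid have disjoint supports. On $\Omega'$ their sum is bounded by $A_t\rho_t^{1+\nu}$. Its Jacobian is bounded by $A_t\rho_t^\nu$ and has Lipschitz constant at most $A_t\rho_t^{\nu-1}$. That Jacobian therefore has $\nu$-Hölder constant at most $2A_t$.

Since $\sum_t2MA_t\le\nu/100$, the instance belongs to the class on $\Omega'$. By the Borel–Cantelli lemma, the series converge almost surely outside $\Omega'$ as well. All answers are affine in the Gaussian coefficients.

**Step 3: the events to be propagated.** For a scalar affine function $\ell$, define
$$\lambda_j(\ell)=\begin{cases}\ell(x_j)&\text{if pass }j\text{ is a gradient pass},\\ \nabla\ell^Tv_j&\text{if it is a product pass}.\end{cases}$$
Negative pass indices are ignored throughout.

Choose an $\mathcal F_t$-measurable nonzero affine function $\ell_t$ such that
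$$\lambda_j(\ell_t)=0\qquad(t-p<j\le t).$$
This is possible because there are at most $p$ conditions on $p+1$ coefficients. Normalize so that $\|\nabla\ell_t\|=1$ or $\ell_t\equiv1$.

Let $E_t$ be the event that $\Omega$ holds and
$$\min\big\{|\ell_j(x^*)|,\ \|x_j-x^*\|,\ \|\hat x_j-x^*\|\big\}\ge r_j\qquad(0\le j\le t).$$
Call $W_t=\{j:t-d<j\le t\}$ the *window*.

**Claim.** *Let $h$ be an $\mathcal F_{t+1}$-measurable affine function with $\|\nabla h\|=1$. For $\mathcal C^\nabla$, assume also that $\lambda_j(h)=0$ for all $j\in W_t$. Then*
$$\mathbb P\big(E_t,\ |h(x^*)|<r_{t+1}\big)\le2M\delta_t,\qquad\delta_t=\frac{48np^{3/2}r_{t+1}}{\kappa_t\rho_t^\nu r_t}.\tag{12}$$

Steps 4 and 5 prove the claim. In these steps write $\rho=\rho_t$.

**Step 4: an invisible perturbation.** Since $d\le m$, we have $ds<n$. Hence some component is not sampled during the window. Let $i$ be the first such index.

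Call $Q\in\mathcal Q_t$ *admissible* if both of the following hold:

- $Q$ contains no $x_j$ with $j\le t-d$;
- each $x_j$ with $j\in W_t$ is either outside $Q$ or deep in $Q$.

Both $i$ and admissibility are determined by $\mathcal F_{t+1}$.

On $E_t$, the root is deep in an admissible cell. To see this, apply Lemma 9 to $x^*$ and the at most $p$ window points. The cell containing $x^*$ has diameter $\sqrt p\,\rho<r_{t-d}$, so it contains no older query.

Fix an admissible $Q$. In block $(t,Q,i)$, consider the polynomial $\ell_t\nabla h$ for $\mathcal C$, or $\ell_th$ for $\mathcal C^\nabla$. Let $Z$ be the norm of its coefficient vector in the coordinates $y$. Let $\psi$ be that vector divided by $Z$.

Moving the coefficients along $\psi$ changes no answer up to pass $t$:

- The cutoff vanishes near every query outside $Q$.
- Component $i$ is not sampled in the window.
- Near a window point in $Q$, the cutoff equals $1$. For $\mathcal C$, the answer changes by a multiple of $\lambda_j(\ell_t)\nabla h=0$.
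- For $\mathcal C^\nabla$, at a gradient pass in $Q$, both $\ell_t$ and $h$ vanish at $x_j$. So do $\ell_th$ and its gradient. At a product pass in $Q$,
$$\nabla^2(\ell_th)v_j=\lambda_j(\ell_t)\nabla h+\lambda_j(h)\nabla\ell_t=0.$$

Condition on $\mathcal F_{t+1}$ and on the part of the coefficients orthogonal to $\psi$. By Lemma 7, the remaining coordinate $\theta$ is standard Gaussian.

At deep points of $Q$, the derivative of $G$ with respect to $\theta$ is
$$\begin{cases}\mu\,\ell_t\nabla h,\quad\mu=\kappa_t\rho^{1+\nu}/(nZ),&\text{for }\mathcal C,\\[2pt] \mu\,(\ell_t\nabla h+h\nabla\ell_t),\quad\mu=\kappa_t\rho^{2+\nu}/(nZ),&\text{for }\mathcal C^\nabla.\end{cases}\tag{13}$$

**Step 5: anti-concentration of the root.** Let $\mathcal B$ be the set of values of $\theta$ for which $E_t$ holds, $x^*$ is deep in $Q$, and $|h(x^*)|<r_{t+1}$. Suppose that $\theta_1,\theta_2\in\mathcal B$, with roots $z_1,z_2$.

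In the coordinates $y$, the absolute values of the coefficients of $\ell_t$ sum to at most $|\ell_t(z_1)|+2\sqrt p\,\rho$. By (11), the corresponding sum for $h$ is at most $3\sqrt p\,\rho$. These sums are submultiplicative and dominate the Euclidean norm. Also $|\ell_t(z_1)|\ge r_t$ and $r_t\le2p\rho$. In both cases, therefore,
$$\mu|\ell_t(z_1)|\ge\frac{\kappa_t\rho^{1+\nu}}{3n\sqrt p}\cdot\frac{r_t}{r_t+2\sqrt p\,\rho}\ge\frac{\kappa_t\rho^\nu r_t}{12np^{3/2}}.$$

Moreover, $|h(z_1)|\le|\ell_t(z_1)|/4$ by (11). Thus (13) and Lemma 8 give
$$2r_{t+1}\ge|h(z_1)-h(z_2)|\ge\tfrac12|\theta_1-\theta_2|\,\mu|\ell_t(z_1)|.$$
Hence $\mathcal B$ has diameter at most $\delta_t$, and so has Gaussian measure at most $\delta_t$.

To sum over cells we need a relative bound. If $\mathcal B$ is nonempty, then $\mathcal B\subseteq[-\Theta_t,\Theta_t]$, and $\Omega'$ holds for every $\theta$ in this interval. Across the interval, $G$ changes by at most $A_t\rho^{1+\nu}\le\rho/(800M)$. By (3), the root stays in the interior of $Q$. The interval has Gaussian measure at least $1/2$.

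Under our conditioning, it follows that
$$\mathbb P(\theta\in\mathcal B)\le2\delta_t\,\mathbb P(\Omega',\ x^*\in\operatorname{int}Q).$$
This is also true when $\mathcal B$ is empty. Take expectations over the event that $Q$ is admissible, and sum over $Q$. Every point lies in the interior of at most $M$ cells. This proves (12).

**Step 6: conclusion.** Apply the claim to three choices of $h$.

First take $h=\ell_{t+1}$, unless it is the constant $1$, in which case there is nothing to prove. For $\mathcal C^\nabla$ the hypothesis on $h$ holds because $d\le p-1$.

Next take a nonzero affine $h$ vanishing at $x_{t+1}$. For $\mathcal C^\nabla$, also impose $\lambda_j(h)=0$ on the window, which makes at most $d+1\le p$ conditions in total. Such an $h$ is nonconstant. After normalization, $|h(x^*)|\le\|x_{t+1}-x^*\|$.

Finally, do the same for $\hat x_{t+1}$.

By (11), (12) and the choice of $\kappa_t$, there is an absolute constant $C_2$ such that
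$$\mathbb P(E_t\setminus E_{t+1})\le6M\delta_t\le(2np/\nu)^{C_2}\Lambda(t+2)^2\,2^{(t-d)_+}e^{-\Lambda(1+(t-d)_+)}.$$
Since $d\le p$, these bounds sum to at most $1/10$ when $C_0$ is large.

It remains to treat $t=0$. Let $h$ be an $\mathcal F_0$-measurable affine function with unit gradient. Condition on everything except $\nabla h^Tw$. By Lemma 8, the values of this variable for which $\Omega$ holds and $|h(x^*)|<r_0$ form a set of diameter at most $4r_0$. The density of the variable is at most $20\sqrt p$. The same three choices of $h$ give
$$\mathbb P(\Omega\setminus E_0)\le240\sqrt p\,r_0\le1/10.$$

Thus $\mathbb P(\bigcap_tE_t)\ge1/2$. On this event, for all $t$,
$$\|\hat x_t-x^*\|\ge r_t\ge e^{-3\Lambda(1+a_t)/\nu}.\qquad∎$$

### Proof of Theorem 6

We replace the cutoffs by products of affine functions. Constants in this proof may depend on $n$ and $p$, but not on $t$ or $\Lambda$.

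**The instance.** Take independent standard Gaussians $\xi_{i,\alpha}$, indexed by components and multi-indices. Put
$$f_i(x)=\tfrac12\|x\|^2+\varepsilon e^{-\|x\|^2}\sum_\alpha\xi_{i,\alpha}\frac{x^\alpha}{|\alpha|!}.$$
These functions are almost surely entire. The derivatives up to order three of $e^{-\|x\|^2}x^\alpha$ are bounded on $\mathbb R^p$ by $\sqrt{|\alpha|!}$ times a polynomial in $|\alpha|$. The perturbation therefore has expected $C^3$ norm $O(\varepsilon)$.

Fix $\varepsilon$ so small that the event $\Omega$ that the instance belongs to $\mathcal C^\nabla$ has probability at least $0.9$. On $\Omega$ we have $\|x^*\|\le2$.

**The events.** Associate the point $x_j$ with a gradient pass, and the points $x_j$ and $x_j+v_j$ with a product pass. By the assumption on products, $k$ consecutive passes have at most $k+1$ associated points.

Since $d+2\le p$, there is an $\mathcal F_t$-measurable affine $\ell_t$ with unit gradient that vanishes on the points of passes $t-d,\dots,t$. Put $r_t=\exp(-\Lambda\tau^t)$, and define $E_t$ and $W_t$ as in the previous proof.

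Let $h$ be an $\mathcal F_{t+1}$-measurable affine function with unit gradient that vanishes on the points of $W_t$. As before, we may take $h=\ell_{t+1}$, or require $h$ to vanish at $x_{t+1}$, or require it to vanish at $\hat x_{t+1}$.

We bound the probability that $E_t$ holds and $|h(x^*)|<r_{t+1}$. We may assume $|h(0)|\le3$, since otherwise this event is empty.

**The perturbation.** Put
$$\tilde\ell_j=\frac{\ell_j}{1+|\ell_j(0)|},\qquad\phi(x)=e^{-\|x\|^2}\tilde\ell_t(x)\prod_{1\le l\le t/d}\tilde\ell_{t-ld}(x)^3.$$
Add a multiple of $\phi h$ to a component that was not sampled in $W_t$.

At each $x_j$ with $j\le t-d$, one of the cubed factors vanishes. So the value, gradient and Hessian of $\phi h$ vanish there. In the window, $\ell_t$ and $h$ both vanish at $x_j$. At a product pass they also both vanish along the direction $v_j$. Hence no answer up to pass $t$ changes.

The polynomial part of $\phi h$ is a product of at most $3t+2$ affine functions with bounded coefficients. The corresponding direction in the coordinates $\xi_{i,\alpha}$ thus has norm at most $(3t+2)!\,C^{t+1}$. Normalize this direction and apply Lemma 7. We obtain a conditionally standard Gaussian $\theta$ such that
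$$\partial_\theta G=\mu\nabla(\phi h),\qquad\mu\ge e^{-C(t+1)^2}.$$

**The probability bound.** At a root for which $E_t$ holds, $|\tilde\ell_j|\ge r_j/4$ for all $j\le t$. If also $|h|<r_{t+1}$, then
$$\frac{\|h\nabla\phi\|}{|\phi|}\le r_{t+1}\Big(4+\frac{3t+1}{r_t}\Big)\le\frac14,$$
provided $\Lambda$ is large. By Lemma 8, the values of $\theta$ giving such a root form a set of diameter at most
$$e^{C'(t+1)^2}\frac{r_{t+1}}{r_t\prod_{1\le l\le t/d}r_{t-ld}^3}\le\exp\big(C'(t+1)^2-c\Lambda\tau^t\big),$$
where
$$c=\tau-1-\frac3{\tau^d-1}>0.$$
Three times this quantity bounds $\mathbb P(E_t\setminus E_{t+1})$.

Before any pass, the same argument with $\phi=e^{-\|x\|^2}$ gives $\mathbb P(\Omega\setminus E_0)=O(e^{-\Lambda})$. For large $\Lambda$, all these probabilities sum to at most $0.4$. Therefore $\mathbb P(\bigcap_tE_t)\ge1/2$. ∎

## References

[1] Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 178, 2019.

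[2] R. P. Brent. The computational complexity of iterative methods for systems of nonlinear equations. In *Complexity of Computer Computations*, Plenum, 1972.

[3] R. P. Brent. Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.*, 10, 1973.

[4] R. P. Brent, S. Winograd and P. Wolfe. Optimal iterative processes for root-finding. *Numer. Math.*, 20, 1973.

[5] D. M. Gay. Some convergence properties of Broyden's method. *SIAM J. Numer. Anal.*, 16, 1979.

[6] W. B. Gragg and G. W. Stewart. A stable variant of the secant method for solving nonlinear equations. *SIAM J. Numer. Anal.*, 13, 1976.

[7] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 69, 2007.

[8] P. Hennig and M. Kiefel. Quasi-Newton methods: a new direction. *J. Mach. Learn. Res.*, 14, 2013.

[9] D. Lin, H. Ye and Z. Zhang. Explicit convergence rates of greedy and random quasi-Newton methods. *J. Mach. Learn. Res.*, 23, 2022.

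[10] A. Mokhtari and F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.

[11] S. Na, M. Dereziński and M. W. Mahoney. Hessian averaging in stochastic Newton methods achieves superlinear convergence. *Math. Program.*, 201, 2023.

[12] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[13] E. Polak. A globally converging secant method with applications to boundary value problems. *SIAM J. Numer. Anal.*, 11, 1974.

[14] A. Rodomanov and D. Kropotov. A superlinearly-convergent proximal Newton-type method for the optimization of finite sums. In *ICML*, 2016.

[15] A. Rodomanov and Y. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM J. Optim.*, 31, 2021.

[16] A. Rodomanov and Y. Nesterov. New results on superlinear convergence of classical quasi-Newton methods. *J. Optim. Theory Appl.*, 188, 2021.

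[17] F. Roosta-Khorasani and M. W. Mahoney. Sub-sampled Newton methods. *Math. Program.*, 174, 2019.

[18] V. E. Shamanskii. A modification of Newton's method. *Ukrainian Math. J.*, 19, 1967.

[19] S. W. Thomas. *Sequential Estimation Techniques for Quasi-Newton Algorithms*. PhD thesis, Cornell University, 1975.

[20] J. F. Traub. *Iterative Methods for the Solution of Equations*. Prentice-Hall, 1964.

[21] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[22] H. Woźniakowski. Maximal stationary iterative methods for the solution of operator equations. *SIAM J. Numer. Anal.*, 11, 1974.

[23] H. Ye, L. Luo and Z. Zhang. Revisiting sub-sampled Newton methods. arXiv:1608.02875, 2016.

[24] X. Zhang, L. Chen, C. Liu and J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.
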